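# Hausdorff Codimension and Optimal Bounds for the (1+1)-ES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(1+1)$-ES with isotropic Gaussian mutations is studied when the optima form an arbitrary compact set $K\subset\mathbb R^d$ of Hausdorff codimension $k>0$. Let $\tau(K)$ be the best log-linear rate of convergence to a point of $K$ from outside $K$, over all objective functions and all step-size rules, including rules that know $K$. We prove that
$$k-27\sqrt k\le c_*/\tau(K)\le k+19\sqrt k+80,$$
where $c_*=0.2024\ldots$ is Rechenberg's constant. Hence $\tau(K)\sim c_*/k$ as $k\to\infty$, uniformly in $d$ and $K$. We also prove a finite-time counterpart. If the best single mutation hits the $r$-neighborhood of $K$ with probability $e^{-I}$, the optimal expected hitting time of this neighborhood is $(1+o(1))I/c_*$ whenever $I\gg\ln(3dR/r)$, where $R\ge r$ bounds the distance from the start to the points of $K$.

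## 1 Introduction

Evolution Strategies (ESs) minimize a function on $\mathbb R^d$ by Gaussian mutation and selection. Much of their theory rests on the sphere function. In the limit of large dimension, the $(1+1)$-ES with its best step-size reduces the log-distance to the center of the sphere by $c_*/d$ per evaluation, with $c_*=0.2024\ldots$ [2, 3].

Jebalia, Auger and Liardet [1] turned this computation into an optimality theorem in finite dimension (see also [4]). They showed that, for any objective function and any step-size rule satisfying mild integrability conditions, the expected log-distance to a fixed point decreases by at most a constant $\tau_d$ per step. They also showed that the bound is reached on the sphere function by a step-size proportional to the distance. Other lower bounds are given in [5, 6]. Convergence rates of the one-fifth success rule are bounded on the sphere in [7] and on strongly convex smooth functions in [8].

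These results measure the distance to a single point. Optima are often not isolated, for instance because of symmetries or because there are more parameters than requirements. The limit of the algorithm is then random, and the bound of [1] does not apply to it. If the objective is the norm of the first $k$ coordinates, the rate $\tau_k$ is reached in every dimension $d$. One may ask what replaces $\tau_d$ for a general set of optima, and what replaces the sphere function. A curved or fractal set might be much easier to approach than a subspace, or much harder.

We show that in large codimension it is neither. For every compact set of Hausdorff codimension $k$, the optimal rate is $(1+O(k^{-1/2}))\,c_*/k$ as $k\to\infty$. At finite precision, a target which the best single mutation hits with probability $e^{-I}$ has optimal expected hitting time $I/c_*+O(\sqrt{I\Lambda}+\Lambda)$, where $\Lambda$ is logarithmic in the dimension and the precision. As in [1], the lower bounds hold for all objective functions and all step-size rules, and they are matched by a function and a rule built from the target.

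The effect of selection has been measured by relative entropy in population genetics; see [9] and its references. Our proofs combine Talagrand's transport inequality [10], quadratic infimum convolutions as in [11], and the transitions of Föllmer's process [12, 13]. The device of spreading a coupling error over the remaining time of a Brownian motion appears in [14], and the truncation of the drift is taken from [7].

Section 2 defines the model and collects preliminary facts. Section 3 proves the lower bounds and extends the bound on the rate to weighted recombination. Section 4 constructs the matching objective functions and step-size rules. Section 5 discusses consequences and limitations.

## 2 Mathematical model for the (1+1)-ES

Let $(\mathcal F_n)_{n\ge0}$ be a filtration. For each $n$, let $\mathcal N_n$ be a standard normal vector of $\mathbb R^d$ that is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. A *step-size rule* is any sequence of positive $\mathcal F_n$-measurable random variables $\sigma_n$. Given a Borel objective function $f:\mathbb R^d\to\mathbb R$ and a point $X_0=x_0$, the $(1+1)$-ES is the process
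$$X_{n+1}=\begin{cases}X_n+\sigma_n\mathcal N_n&\text{if }f(X_n+\sigma_n\mathcal N_n)\le f(X_n),\\ X_n&\text{otherwise.}\end{cases}\tag{1}$$

Let $K$ be a nonempty Borel set with $x_0\notin K$. Its *codimension* is $k=d-\dim_HK$, where $\dim_H$ is the Hausdorff dimension. We say that $(X_n)$ *converges to $K$ at rate $\rho$* if it has a limit $X_\infty\in K$ and
$$\limsup_n\frac1n\ln\|X_n-X_\infty\|\le-\rho .$$
We denote by $\tau(K)\in[0,+\infty]$ the supremum of the $\rho>0$ for which this happens with positive probability, for some objective function and some step-size rule. Our bounds on $\tau(K)$ do not depend on $x_0$.

For hitting times we use the following setting.

**(HT)** *The set $K$ is nonempty, compact and contained in the closed ball $B(x_0,R)$. The target is $A=\{x:\operatorname{dist}(x,K)\le r\}$ with $0<r\le R$. We put*
$$T=\inf\{n:X_n\in A\},\qquad I=-\ln\sup_{\sigma>0}P(x_0+\sigma\mathcal N_0\in A),\qquad\Lambda=\ln\frac{3dR}{r}>1 .$$

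### Notations and preliminary results

Throughout, $\mathcal N$ is a standard normal vector and $\gamma$ is its law. Let $\varphi$ and $\bar\Phi$ be the density and the upper tail of the one-dimensional standard normal law. Rechenberg's constant is
$$c_*=\max_{t\in\mathbb R}\frac{\varphi(t)^2}{2\bar\Phi(t)}=0.2024\ldots$$
The maximum is reached at $t_*\approx0.612$. We put $p_*=\bar\Phi(t_*)\approx0.270$ and $m_*=\varphi(t_*)/p_*\approx1.224$, so that $c_*=p_*m_*^2/2$. Of these classical numerical values we only use $1/5<c_*<1/4<p_*$.

For a random vector $U$, let $H(U)$ be the relative entropy of its law with respect to $\gamma$, and let $\bar U=U-EU$.

**Lemma 1.** *Assume that $H(U)<\infty$.*

1. *$U$ can be coupled with $\mathcal N$ so that $E\|U-\mathcal N\|^2\le2H(U)$.*
2. *If $\psi$ is a real Borel function bounded above, then $E\psi(U)\le H(U)+\ln Ee^{\psi(\mathcal N)}$. Equality holds when the density of $U$ with respect to $\gamma$ is proportional to $e^\psi$.*
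3. *For $v\in\mathbb R^d$, $H(U+v)=H(U)+\langle EU,v\rangle+\|v\|^2/2$. In particular $H(U)=H(\bar U)+\|EU\|^2/2$.*
4. *If $\chi\in[0,1]$ is a random variable defined jointly with $\mathcal N$, then $\|E\chi\mathcal N\|^2\le2c_*E\chi$.*

*Proof.* The first point is Talagrand's inequality [10]. The second is the nonnegativity of the relative entropy with respect to the tilted law. The third follows from a change of variables. For the fourth, we may assume $E\chi=\bar\Phi(t)$ for a real $t$. For any unit vector $\theta$,
$$E\chi\langle\mathcal N,\theta\rangle\le t\bar\Phi(t)+E(\langle\mathcal N,\theta\rangle-t)^+=\varphi(t)\le\sqrt{2c_*\bar\Phi(t)}.\qquad\square$$

To a finite nonzero measure $\mu$ with bounded support we associate the smooth function
$$g(u,y)=\ln\int(2\pi u)^{-d/2}e^{-\|y-z\|^2/(2u)}\,\mu(dz),\qquad u>0,\ y\in\mathbb R^d .$$
It is bounded above for each fixed $u$. When $0<\sigma^2<u$ we always write $u'=u-\sigma^2$. The convolution rule for normal laws gives
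$$Ee^{g(u',y+\sigma\mathcal N)}=e^{g(u,y)}.\tag{2}$$

We also need an algebraic identity. Let $U,V$ be square integrable vectors on the same probability space, and put $m=EU-EV$ and $v=\sigma(x-y)/u$. Expanding the squares gives
$$\frac{E\|x+\sigma U-y-\sigma V\|^2}{u'}-\frac{\|x-y\|^2}{u}=-\|m\|^2+\frac u{u'}\|m+v\|^2+\frac{\sigma^2}{u'}E\|\bar U-\bar V\|^2.\tag{3}$$

**Lemma 2.** *Assume (HT) and let $\mu$ be the Lebesgue measure on $A$, so that $e^{g(u,y)}=P(y+\sqrt u\,\mathcal N\in A)$. Put $u_0=(r/d)^2$ and $u_1=3R^2e^{2I/d}$.*

1. *$I\le3d\Lambda$ and $u_1\le e^{8\Lambda}u_0$.*
2. *$g(u,x_0)\le-I-\frac d2\ln^+(u/u_1)$ for all $u>0$.*
3. *There is an absolute constant $c_0\in(0,1)$ such that $e^{g(u,x)}\ge c_0$ whenever $\operatorname{dist}(x,A)\le r/d$ and $u_0\le u\le4u_0$.*

*Proof.* The set $A$ lies in $B(x_0,2R)$ and contains a cube of side $2r/\sqrt d$. The choice $\sigma=R$ gives $I\le2+d\ln(\sqrt{\pi d/2}\,R/r)\le3d\Lambda$, and the bound on $u_1$ follows.

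The volume of $A$ is at most $(4R)^d$, so $e^{g(u,x_0)}\le(3R^2/u)^{d/2}$. Together with $g(u,x_0)\le-I$, this proves the second point.

For the third point, $A$ contains a ball of radius $r$ whose center is within $r(1+1/d)$ of $x$. The Gaussian measure of a ball decreases when its center moves away. By scaling, it is enough to bound from below
$$P\big(\|(1+1/d)e_1+(s/d)\mathcal N\|\le1\big),\qquad1\le s\le2,$$
where $e_1$ is a unit vector. If $\langle\mathcal N,e_1\rangle\le-6$ and $\|\mathcal N\|^2\le2d$, the squared norm is at most $1+(3-12+8)/d<1$. The probability of these two conditions tends to $\bar\Phi(6)$ as $d\to\infty$. In each of the finitely many remaining dimensions, the displayed probability is positive and continuous in $s$. $\square$

## 3 Lower bounds for the (1+1)-ES

The results on the $(1+1)$-ES in this section only use the fact that $X_{n+1}$ is either $X_n$ or $X_n+\sigma_n\mathcal N_n$. Fix a measure $\mu$ as above and a parameter $a\ge2$. Define
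$$W(u,x)=\inf_y\Big\{g(u,y)+\frac a{2u}\|x-y\|^2\Big\}.$$
This function is finite, because $a>1$ and $\mu$ has bounded support. It is upper semicontinuous, and $W\le g$. The next lemma shows that a small step increases $W$ essentially through its mean only.

**Lemma 3.** *If $H(U)<\infty$ and $0<\sigma^2<u$, then*
$$EW(u',x+\sigma U)-W(u,x)\le\frac a{a-1}\,Q(U),$$
*where*
$$Q(U)=\min\Big\{H(U),\ \frac{\|EU\|^2}2+\frac{a\sigma^2}{u'}H(U)\Big\}.$$

*Proof.* Let $U_0$ be a vector coupled with $U$, with finite entropy and the same mean. Fix $y$, and put $v=\sigma(x-y)/u$ and $V=U_0+v$. We use $y+\sigma V$ as a candidate in the infimum defining $W(u',x+\sigma U)$. Lemma 1.2, (2), and (3) with $m=-v$ give
$$EW(u',x+\sigma U)\le g(u,y)+\frac a{2u}\|x-y\|^2+H(V)-\frac a2\|v\|^2+\frac{a\sigma^2}{2u'}E\|U-U_0\|^2 .$$
By Lemma 1.3,
$$H(V)-\frac a2\|v\|^2=H(U_0)+\langle EU_0,v\rangle-\frac{a-1}2\|v\|^2\le H(U_0)+\frac{\|EU_0\|^2}{2(a-1)}\le\frac a{a-1}H(U_0).$$
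Now take the infimum over $y$. The choice $U_0=U$ gives the first bound. For the second, take $U_0=\mathcal N+EU$ with the coupling of Lemma 1.1. Then $H(U_0)=\|EU\|^2/2$ and $E\|U-U_0\|^2\le2H(U)$. $\square$

Write $\operatorname{ent}(q)=-q\ln q-(1-q)\ln(1-q)$.

**Lemma 4.** *Let $\xi$ be a random vector with $h=H(\xi)<\infty$, and let $S$ be a Borel set with $q=P(\xi\in S)>0$. If $U$ has the law of $\xi$ given $\xi\in S$, then*
$$qH(U)\le h+\operatorname{ent}(q),\qquad\frac q2\|EU\|^2\le\big(\sqrt{c_*}+\sqrt h\big)^2 .$$

*Proof.* Let $U^c$ have the law of $\xi$ given $\xi\notin S$. Splitting the integral defining $h$ gives $qH(U)+(1-q)H(U^c)=h+\operatorname{ent}(q)$, the second term being absent if $q=1$. This proves the first inequality.

Couple $\xi$ with $\mathcal N$ as in Lemma 1.1 and put $\chi=\mathbf 1_S(\xi)$. By Lemma 1.4 and the Cauchy–Schwarz inequality,
$$q\|EU\|\le\|E\chi\mathcal N\|+\|E\chi(\xi-\mathcal N)\|\le\sqrt{2c_*q}+\sqrt{2hq}.\qquad\square$$

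The variable $u$ stands for the total variance of the mutations that remain to be accepted. It is not known in advance, so we integrate over it.

**Proposition 1.** *Let*
$$Z(x)=\int_0^\infty u^8e^{W(u,x)/(5a)}\,du,\qquad c_a=\frac{a+1}{a-1}\,c_* .$$
*For all $x$ and all $\sigma>0$,*
$$E\max\{Z(x),Z(x+\sigma\mathcal N)\}\le e^{c_a/(5a)}Z(x).$$
*Consequently, if $Z(x_0)<\infty$, then $e^{-nc_a/(5a)}Z(X_n)$ is a nonnegative supermartingale for every objective function and every step-size rule.*

*Proof.* Let $S=\{z:Z(x+\sigma z)>Z(x)\}$. Let $\zeta(u,x)$ be the integrand defining $Z(x)$, extended by $0$ for $u\le0$. By Tonelli's theorem, it is enough to prove for each $u>0$ that
$$E\big[\mathbf 1_S(\mathcal N)\,\zeta(u-\sigma^2,x+\sigma\mathcal N)+\mathbf 1_{S^c}(\mathcal N)\,\zeta(u,x)\big]\le e^{c_a/(5a)}\zeta(u,x).\tag{4}$$
This is clear if $u\le\sigma^2$ or $\gamma(S)=0$. Otherwise put $\ell=\ln(u/u')$ and
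$$\Delta(z)=\mathbf 1_S(z)\big(W(u',x+\sigma z)-W(u,x)-40a\ell\big).$$
The function $\Delta$ is bounded above, and (4) reads $5a\ln Ee^{\Delta(\mathcal N)/(5a)}\le c_a$.

Let $\xi$ have density proportional to $e^{\Delta/(5a)}$ with respect to $\gamma$, and define $h,q,U$ as in Lemma 4. Lemmas 1.2 and 3 give
$$5a\ln Ee^{\Delta(\mathcal N)/(5a)}=E\Delta(\xi)-5ah\le\frac a{a-1}\,qQ(U)-40aq\ell-5ah .$$
Since $a/(a-1)\le2$ and $(2a+1)/(a-1)\le5$, it remains to show that
$$qQ(U)\le(1+1/a)c_*+(2a+1)h+20aq\ell.\tag{5}$$
We apply Lemma 4 in three cases.

* If $q\le1/20$, then $\operatorname{ent}(q)<1/5<c_*$, so $qH(U)\le h+c_*$.
* If $q>1/20$ and $\ell\ge\ln2$, then $qH(U)\le h+\ln2\le h+20q\ell$.
* If $q>1/20$ and $\ell<\ln2$, then $\sigma^2/u'=e^\ell-1\le\ell/\ln2\le1$. Hence
$$qQ(U)\le\big(\sqrt{c_*}+\sqrt h\big)^2+ah+a\ell\le(1+1/a)c_*+(2a+1)h+a\ell .$$

In each case (5) follows. $\square$

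We can now bound the rate of convergence to any set.

**Theorem 1 (Bounds on the rate).** *Let $K$ be a nonempty Borel set of codimension $k$ with $x_0\notin K$. For $2\le a\le k/100$,*
$$\tau(K)\le\frac{a+1}{a-1}\cdot\frac{c_*}{k-90a}.\tag{6}$$
*In particular, $\tau(K)\le c_*/(k-27\sqrt k)$ if $k>729$. Moreover, for every $k>2$,*
$$\tau(K)\le\frac1{e\,(k-2)}.\tag{7}$$

*Proof.* We only use $\dim_HK\le d-k$. By taking a countable union, we may therefore assume that $K$ is bounded and at positive distance from $x_0$.

Let $s>d-k$. The $s$-dimensional Hausdorff measure of $K$ is zero. So for each $j\ge1$ we can cover $K$ by countably many balls centered in $K$ whose radii are positive and have $s$-th powers of sum at most $2^{-j}$. List all these balls as $B(z_i,r_i)$. Then $r_i\to0$, and each point of $K$ belongs to infinitely many of them. Put $\mu=\sum_ir_i^s\delta_{z_i}$.

Suppose that a trajectory converges to $K$ at a rate larger than some $\rho>0$, and let $n_i=\lceil\rho^{-1}\ln(1/r_i)\rceil$. Since $\|X_n-X_\infty\|\le e^{-\rho n}$ for large $n$,
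$$\|X_{n_i}-z_i\|\le2r_i\quad\text{for infinitely many }i.\tag{8}$$

We first prove (6). The integrand defining $Z(x_0)$ is bounded near $u=0$, because $x_0$ is away from the support of $\mu$. At infinity it is $O(u^{8-d/(10a)})=O(u^{-2})$. Thus $Z(x_0)<\infty$, and the supermartingale of Proposition 1 is almost surely bounded.

The inequality $\|y-z_i\|^2\le2\|x-y\|^2+2\|x-z_i\|^2$ gives
$$W(u,x)\ge s\ln r_i-\frac d2\ln(2\pi u)-\frac{\|x-z_i\|^2}u .$$
Restricting the integral to $r_i^2\le u\le2r_i^2$, we get for $\|x-z_i\|\le2r_i$
$$5a\ln Z(x)\ge(d-s-90a)\ln(1/r_i)-\frac d2\ln(4\pi)-4 .$$
If $\rho(d-s-90a)>c_a$, then (8) makes the supermartingale unbounded, so (8) has probability zero. Letting $s$ decrease to $d-k$ proves (6).

For $k>729$ the value $a=\sqrt k/7$ is admissible, and
$$\frac{a-1}{a+1}(k-90a)\ge k-90a-\frac{2k}a\ge k-27\sqrt k .$$

For (7), note that $d\ge3$, and consider the Newtonian potential $Y(x)=\int\|x-z\|^{2-d}\mu(dz)$. It is positive, superharmonic and finite at $x_0$. The ratios $L_n=Y(X_n+\sigma_n\mathcal N_n)/Y(X_n)$ therefore satisfy $E[L_n\mid\mathcal F_n]\le1$. Since $\ln^+t\le t/e$ and $(\ln^+t)^2\le t$, the strong law of large numbers for martingales gives
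$$\limsup_n\frac1n\ln Y(X_n)\le\limsup_n\frac1n\sum_{j<n}\ln^+L_j\le\frac1e\quad\text{a.s.}$$
For the indices in (8), $Y(X_{n_i})\ge r_i^s(2r_i)^{2-d}$. So (8) has probability zero if $\rho(d-2-s)>1/e$, and (7) follows. $\square$

**Theorem 2 (Lower bound on the hitting time).** *There is an absolute constant $C$ such that, under (HT), for every objective function and every step-size rule,*
$$P\big(c_*T<I-C\sqrt{I\Lambda}\big)\le e^{-\Lambda}\qquad\text{and}\qquad c_*\,ET\ge I-C\sqrt{I\Lambda}-\Lambda .$$

*Proof.* Taking $C\ge200$, we may assume $I\ge200^2\Lambda$. Put $a=\sqrt{I/\Lambda}/100$. By Lemma 2.1 we have $d\ge3$ and $2\le a\le\sqrt{3d}/100\le d/100$.

Let $\mu$ be the Lebesgue measure on $A$. Lemma 2.2 and $W\le g$ give
$$Z(x_0)\le e^{-I/(5a)}\int_0^\infty u^8\min\{1,(u_1/u)^{10}\}\,du\le2u_1^9e^{-I/(5a)}.$$
The Cauchy–Schwarz inequality, applied to the ratio of two normal densities, gives $2g(u,x)\le g(u,y)+\|x-y\|^2/u$. Hence $W\ge2g$, and Lemma 2.3 shows that $Z\ge c_0u_0^9$ on $A$.

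Apply the maximal inequality to the supermartingale of Proposition 1 and use Lemma 2.1. With $C_0=72+\ln(2/c_0)$, we obtain for all real $t$
$$P(T\le t)\le\exp\Big(C_0\Lambda+\frac{tc_a-I}{5a}\Big).$$
Define $t$ by $tc_a=I-5a(C_0+1)\Lambda$. The right-hand side is then $e^{-\Lambda}$, and for a suitable absolute $C$,
$$c_*t\ge I-\frac{2I}a-5a(C_0+1)\Lambda\ge I-C\sqrt{I\Lambda}.$$
The bound on $ET$ follows, because $Ie^{-\Lambda}\le\Lambda$ by Lemma 2.1. $\square$

The method also applies to ESs with weighted recombination. Let $\lambda\ge2$, and let $w_1\ge\dots\ge w_\lambda$ be real weights, normalized by $\sum_iw_i^2=1$. At each step, $\lambda$ independent standard normal vectors are drawn and
$$X_{n+1}=X_n+\sigma_n\sum_iw_i\,\mathcal N_{n,\pi_n(i)},\tag{9}$$
where the permutation $\pi_n$ ranks the offspring. The classical maximal progress rate on the sphere [15] is $c_w=\frac12(\sum_iw_iE_{i,\lambda})^2$, where $E_{i,\lambda}$ is the expectation of the $i$-th largest of $\lambda$ standard normal variables.

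**Proposition 2.** *Let $K$ be as in Theorem 1, $L=\log_2\lambda!$ and $2\le a\le k/(4L+20)$. For every ranking and every step-size rule, almost surely the process (9) does not converge to $K$ at a rate larger than*
$$\frac{a+1}{a-1}\cdot\frac{c_w}{k-(4L+10)a}.$$

*Proof.* In the definition of $Z$, replace $u^8$ by $u^{2L/5}$. For $z\in(\mathbb R^d)^\lambda$, let $\pi(z)$ be the first permutation maximizing $Z(x+\sigma\sum_iw_iz_{\pi(i)})$, and let $U(z)$ be the corresponding weighted sum. Let $\xi$ be a vector of $(\mathbb R^d)^\lambda$ with relative entropy $h<\infty$, and put $U=U(\xi)$.

The laws of $\xi$ given $\pi(\xi)$ have average relative entropy at most $h+\ln\lambda!$. For a fixed permutation, the weighted sum maps the standard normal law to $\gamma$. Relative entropy is convex and decreases under maps, so $H(U)\le h+L\ln2$.

For a unit vector $\theta$, the function $z\mapsto\max_\pi\sum_iw_i\langle z_{\pi(i)},\theta\rangle$ is $1$-Lipschitz and has Gaussian mean $\sqrt{2c_w}$. Lemma 1.1 then gives $\|EU\|\le\sqrt{2c_w}+\sqrt{2h}$.

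The last two cases in the proof of (5) now yield
$$Q(U)\le(1+1/a)c_w+(2a+1)h+aL\ell .$$
Take $\Delta(z)=W(u',x+\sigma U(z))-W(u,x)-2aL\ell$ in the proof of Proposition 1. This gives the supermartingale with $c_w$ in place of $c_*$. The proof of (6) then applies with $(4L+10)a$ in place of $90a$, and the condition on $a$ keeps the integrand $O(u^{-2})$ at infinity. $\square$

## 4 Generalized sphere functions and their step-size rules

We now construct objective functions which match these bounds to leading order. Fix again $\mu$ and $a\ge2$, and define
$$\Psi_{u,y}(x)=-g(u,y)+\frac a{2u}\|x-y\|^2+8a\ln u,\qquad G_u(x)=\inf_y\Psi_{u,y}(x).$$
The function $G_u$ is bounded below and upper semicontinuous. The point $y$ plays the role of a Brownian particle which is conditioned to end in the support of $\mu$ after a time $u$, and which the parent $x$ follows. To each triple $(x,u,y)$ we attach a direction and a step-size,
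$$\beta=\nabla_yg(u,y)-\frac{x-y}u,\qquad\sigma=\min\Big\{\frac{m_*}{\|\beta\|},\sqrt{\frac u{4a}}\Big\},\tag{10}$$
with $m_*/0=+\infty$.

**Lemma 5.** *There is $M<\infty$, depending only on $a$, such that for all $(x,u,y)$ and for $\sigma$ given by (10),*
$$E\min\Big\{M,\big(\Psi_{u,y}(x)-G_{u'}(x+\sigma\mathcal N)\big)^+\Big\}\ge\frac a{a+2}\,c_* .\tag{11}$$

*Proof.* Put $D(z)=\Psi_{u,y}(x)-G_{u'}(x+\sigma z)$. By (2), the bounded function $z\mapsto e^{g(u',y+\sigma z)-g(u,y)}$ is a probability density with respect to $\gamma$. Let $V$ have this density. Lemma 1.2 and Gaussian integration by parts give
$$Eg(u',y+\sigma V)=g(u,y)+H(V),\qquad EV=\sigma\nabla_yg(u,y).$$

Let $U$ be any vector with $H(U)\le\ln4$. Coupling both $\bar U$ and $\bar V$ to the same normal vector by Lemma 1.1, we can arrange that
$$E\|\bar U-\bar V\|^2\le4\ln4+4H(\bar V).$$
We use $y+\sigma V$ as a candidate in the infimum defining $G_{u'}(x+\sigma U)$. In (3) we have $m+v=EU-\sigma\beta$. With Lemma 1.3, this gives
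$$\begin{aligned}ED(U)\ge{}&\frac{\|EV\|^2}2+H(\bar V)+\frac a2\|EU-EV\|^2-\frac{au}{2u'}\|EU-\sigma\beta\|^2\\&-\frac{2a\sigma^2}{u'}\big(\ln4+H(\bar V)\big)+8a\ln\frac u{u'}.\end{aligned}$$
From $\sigma^2\le u/(4a)$ we get $u/u'\le8/7$. Hence $2a\sigma^2/u'\le1$ and $(2a\sigma^2/u')\ln4\le4a\sigma^2/u$. We also have $\ln(u/u')\ge\sigma^2/u$ and $\|EV\|^2+a\|EU-EV\|^2\ge\frac a{a+1}\|EU\|^2$. Therefore
$$ED(U)\ge\frac a{a+1}\cdot\frac{\|EU\|^2}2-a\|EU-\sigma\beta\|^2+\frac{4a\sigma^2}u.\tag{12}$$

It remains to choose $U$. The ratio $\varphi/\bar\Phi$ increases continuously from $0$ to $+\infty$, and $\sigma\|\beta\|\le m_*$. So there is a half-space $S$ with $E[\mathcal N\mid\mathcal N\in S]=\sigma\beta$ and $\gamma(S)\ge p_*$. If $\beta=0$ we take $S=\mathbb R^d$.

Let $M=1/\varepsilon$, where $\varepsilon>0$ is small enough that $p_*-\varepsilon\ge1/4$ and $\eta:=4(\sqrt\varepsilon+m_*\varepsilon)\le m_*$. If $\gamma(D>M)>\varepsilon$, the left-hand side of (11) exceeds $1$ and we are done.

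Otherwise let $S'=S\cap\{D\le M\}$ and $p'=\gamma(S')\ge p_*-\varepsilon$. Let $U$ have the law of $\mathcal N$ given $\mathcal N\in S'$. Then $H(U)=\ln(1/p')\le\ln4$, and
$$\|EU-\sigma\beta\|=\frac1{p'}\big\|E\big[(\mathcal N-\sigma\beta)\mathbf 1_{S\setminus S'}(\mathcal N)\big]\big\|\le\eta .$$
The left-hand side of (11) is at least $p'ED(U)$. According to whether $\sigma^2=u/(4a)$ or $\sigma\|\beta\|=m_*$, inequality (12) bounds this quantity from below by
$$\frac14-a\eta^2\qquad\text{or by}\qquad\frac a{a+1}\cdot\frac{(p_*-\varepsilon)(m_*-\eta)^2}2-a\eta^2 .$$
As $\varepsilon\to0$, these tend to $1/4$ and $\frac a{a+1}c_*$. Both limits exceed $\frac a{a+2}c_*$, so a value of $\varepsilon$ depending only on $a$ gives (11). $\square$

Put
$$c_a'=\frac a{a+3}\,c_*,\qquad\varepsilon_a=\frac a{a+2}\,c_*-c_a'>0 .$$
The map $t\mapsto\min\{M,t^+\}$ is nondecreasing and $1$-Lipschitz. Thus (11) remains true, with right-hand side $c_a'$, when $\Psi_{u,y}(x)$ is lowered by at most $\varepsilon_a$.

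Below we choose pairs $(u,y)$ that nearly minimize $\Psi_{u,y}(x)$. We always take the first suitable pair in a fixed dense sequence of the parameter set. Such a pair exists by continuity, and the resulting step-size is a Borel function of $x$.

**Theorem 3 (Optimal hitting time).** *There is an absolute constant $C$ with the following property. Under (HT), there are a Borel objective function whose set of minimizers is $A$, and a Borel rule $\sigma_n=\sigma(X_n)$, for which $c_*ET\le I+C(\sqrt{I\Lambda}+\Lambda)$. Moreover,*
$$\Big|\,c_*\inf ET-I\,\Big|\le C\big(\sqrt{I\Lambda}+\Lambda\big),$$
*where the infimum is over all objective functions and all step-size rules.*

*Proof.* By Theorem 2, only the construction remains to be done. Let $\mu$ be the Lebesgue measure on $A$, so that $g\le0$. Put $u_*=r^2/(200d^3)$ and
$$G(x)=\inf_{u\ge u_*}G_u(x)-8a\ln u_*\ \ge0 .$$
To handle the last steps, let $J(x)=0$ if $\operatorname{dist}(x,A)\le r/d$, and $J(x)=4d\operatorname{dist}(x,K)^2/r^2$ otherwise. The objective function is
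$$f=0\ \text{ on }A,\qquad f=\frac1{c_0}+\min\{J,G\}\ \text{ outside }A .$$

We first show that
$$-g(u,y)+\frac a{2u}\|x-y\|^2\ge J(x)\qquad\text{for all }x,y\text{ and }0<u\le2u_* .\tag{13}$$
We may assume $t=\operatorname{dist}(x,A)>r/d$. Markov's inequality for $e^{\|\mathcal N\|^2/4}$ gives $-g(u,y)\ge\operatorname{dist}(y,A)^2/(4u)-d$. Since $b_1^2/4+b_2^2\ge(b_1+b_2)^2/5$ for real $b_1,b_2$, the left-hand side of (13) is at least $t^2/(5u)-d\ge19d^3t^2/r^2$. On the other hand, $J(x)=4d(r+t)^2/r^2\le16d^3t^2/r^2$. This proves (13).

Next we define $\sigma(x)$ for $x\notin A$ in such a way that
$$E\big(f(x)-f(x+\sigma(x)\mathcal N)\big)^+\ge c_a'.\tag{14}$$
On $A$ we set $\sigma=1$.

*Case 1: $\operatorname{dist}(x,A)\le r/d$.* Take $\sigma=r/d$. Here $f(x)=1/c_0$, and by Lemma 2.3 the offspring lies in $A$ with probability at least $c_0$. So the expectation in (14) is at least $1$.

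*Case 2: $\operatorname{dist}(x,A)>r/d$ and $J(x)\le G(x)$.* Take again $\sigma=r/d$. Let $z\in K$ be a point nearest to $x$. We have $f\le1/c_0+4d\|\cdot-z\|^2/r^2$ everywhere, with equality at $x$. Restricting to the event $\langle\mathcal N,x-z\rangle<0$, we see that the expectation in (14) is at least
$$\frac{4d}{r^2}\Big(\sqrt{2/\pi}\,\sigma\|x-z\|-\frac{\sigma^2d}2\Big)\ge4\Big(\sqrt{2/\pi}-\frac12\Big)>1 .$$

*Case 3: $\operatorname{dist}(x,A)>r/d$ and $G(x)<J(x)$.* Choose $u\ge u_*$ and $y$ with
$$\Psi_{u,y}(x)-8a\ln u_*<\min\{J(x),\,G(x)+\varepsilon_a\},$$
and define $\sigma$ by (10). By (13), $u>2u_*$, and so $u'\ge u_*$. Hence $f\le1/c_0+G_{u'}-8a\ln u_*$ everywhere, and Lemma 5 gives (14).

Since $f\ge0$, summing (14) up to time $T$ gives $c_a'ET\le f(x_0)$.

To bound $f(x_0)$, choose $\bar u$ with $g(\bar u,x_0)\ge-I-1$. If $\bar u<u_*$, then $J(x_0)\le I+1$ by (13). Otherwise Lemma 2 gives $\bar u\le e^2u_1$ and $\ln(\bar u/u_*)\le16\Lambda$, so that $G(x_0)\le I+1+128a\Lambda$. In both cases
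$$c_*ET\le\Big(1+\frac3a\Big)\Big(I+1+\frac1{c_0}+128a\Lambda\Big).$$
The choice $a=2+\sqrt{I/\Lambda}$ completes the proof. $\square$

For our main result, the Lebesgue measure on the target is replaced by a Frostman measure on $K$. One objective function then serves at all scales.

**Theorem 4 (Optimal convergence rate).** *Let $K\subset\mathbb R^d$ be a nonempty compact set of codimension $k>0$. There are a Borel objective function and a Borel rule $\sigma_n=\sigma(X_n)$ with the following properties. The function has $K$ as its set of minimizers and is locally Lipschitz outside $K$. From every $x_0\notin K$, the process (1) converges almost surely to $K$ at rate $c_*/(k+19\sqrt k+80)$. Consequently, with $c_*/\infty=0$,*
$$k-27\sqrt k\ \le\ \frac{c_*}{\tau(K)}\ \le\ k+19\sqrt k+80 .\tag{15}$$

*Proof.* The first inequality in (15) is trivial for $k\le729$ and follows from Theorem 1 otherwise.

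Let $a=\max\{2,\sqrt k\}$, so that $(1+3/a)(k+16a)<k+19\sqrt k+80$. If $\dim_HK=0$, put $s=0$. Otherwise take $0<s<\dim_HK$ close to $\dim_HK$. In both cases we can ensure that $\kappa=d-s+16a$ satisfies
$$(1+3/a)\,\kappa\le k+19\sqrt k+80.\tag{16}$$
By Frostman's lemma [16, Theorem 8.8], or trivially if $s=0$, there is a probability measure $\mu$ on $K$ with $\mu(B(y,t))\le C_1t^s$ for all $y$ and all $t>0$. In this proof the constants $C_j$ may depend on $\mu$, $s$, $d$ and $a$.

For all $u$ and $y$,
$$\int e^{-\|y-z\|^2/(4u)}\mu(dz)=\int_0^\infty e^{-t}\mu\big(B(y,2\sqrt{ut})\big)\,dt\le C_2u^{s/2}.$$
Splitting the exponent in the definition of $g$ into two equal parts, we obtain
$$g(u,y)\le C_3-\frac{d-s}2\ln u-\frac{\operatorname{dist}(y,K)^2}{4u}.$$
As in the proof of (13), it follows that
$$\Psi_{u,y}(x)\ge\frac\kappa2\ln u+\frac{\operatorname{dist}(x,K)^2}{5u}-C_3.\tag{17}$$
Now let $G=\inf_{u>0}G_u$. Minimizing the right-hand side of (17) over $u$ gives
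$$G(x)\ge\kappa\ln\operatorname{dist}(x,K)-C_4,\tag{18}$$
so $G$ is finite outside $K$. The objective function is
$$f=0\ \text{ on }K,\qquad f=e^{G/\kappa}\ \text{ outside }K .$$
On a closed ball disjoint from $K$, the function $G\le\Psi_{1,0}$ is bounded above. By (17), the nearly minimizing values of $u$ then stay in a compact subset of $(0,\infty)$. The corresponding points $y$ stay bounded, since $g$ is bounded above for these $u$. On this ball $G$ is thus an infimum of uniformly Lipschitz functions, and $f$ is Lipschitz.

For $x\notin K$, choose $(u,y)$ with $\Psi_{u,y}(x)<G(x)+\varepsilon_a$ and define $\sigma(x)$ by (10). On $K$ set $\sigma=1$. Since $\sigma(x)^2\le u$, inequality (17) gives
$$\kappa\ln\sigma(x)\le G(x)+C_5\qquad(x\notin K).\tag{19}$$

Because $k>0$, the set $K$ has Lebesgue measure zero, and almost surely no offspring falls in it. Hence
$$G(X_n)-G(X_{n+1})=\big(G(X_n)-G(X_n+\sigma_n\mathcal N_n)\big)^+ .$$
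By Lemma 5 and $G\le G_{u'}$, the bounded variables $\min\{M,G(X_n)-G(X_{n+1})\}$ have conditional expectation at least $c_a'$ given $\mathcal F_n$. The strong law of large numbers for martingales gives
$$\limsup_n\frac1nG(X_n)\le-c_a'\quad\text{a.s.}$$
Almost surely $\|\mathcal N_n\|\le n$ for large $n$. With (19), this yields
$$\limsup_n\frac1n\ln\|X_{n+1}-X_n\|\le-\frac{c_a'}\kappa\quad\text{a.s.}$$
Summing the increments shows that $X_n$ converges to a limit at the same rate. By (18), the limit belongs to $K$. Inequality (16) completes the proof. $\square$

*Remark 1.* Let $K=\{0\}$ and $\mu=\delta_0$. The infimum defining $G(x)$ is reached at $y=\frac a{a+1}x$ and $u=\frac a{a+1}\|x\|^2/\kappa$. The function $f$ is then a multiple of $\|x\|$, and for this pair the step-size (10) is proportional to $\|x\|$. So the construction gives back the sphere function and a scale-invariant rule, as in [1].

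## 5 Discussion and conclusion

The constant $c_*$ was originally computed on a single test function. Theorems 3 and 4 show that it governs the optimal speed of the $(1+1)$-ES towards every compact set of large codimension, and towards every target satisfying (HT) with $I\gg\Lambda$. Independent sampling around $x_0$ with the best fixed step-size needs $e^I$ evaluations on average to reach such a target. Under the most favorable objective function and step-size rule, the $(1+1)$-ES needs about $I/c_*\approx4.94\,I$. To leading order, no other feature of the target matters.

The lower bounds apply directly to practical isotropic algorithms on problems with redundant parameters. Suppose that $f$ is of class $C^2$. By the implicit function theorem, the critical points at which the Hessian has rank at least $k$ lie in countably many submanifolds of codimension $k$. By Theorem 1, convergence to such a point, other than $x_0$, cannot occur at a rate above $1/(e(k-2))$ if $k>2$, nor above $(1+O(k^{-1/2}))\,c_*/k$ for large $k$. Proposition 2 gives the analogous asymptotic bound with recombination, for a fixed population size.

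The results have several limitations.

* The objective functions and step-size rules of Section 4 are built from the target. Like the scale-invariant algorithm, they are benchmarks. On a given objective function the best rate may be much smaller.
* The numerical constants in (15) were not optimized, and (7) is the better bound in moderate codimension. We give no finite upper bound on $\tau(K)$ for $k\le2$, and we do not know whether the error term $\sqrt k$ is necessary.
* For recombination we prove no counterpart of Theorem 4. Covariance matrix adaptation is outside the model.

It remains open whether a step-size rule that only observes successes and failures can reach the rate $(1+o(1))\,c_*/k$ for every compact set.
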